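# Sharp rates for the star algorithm in NN ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Star_d$ procedure of Zinchenko and Lishudi trains $d$ neural networks and then fits a convex combination of them with one more network. Their excess risk bound has order $dr+\Delta_1+\Delta_2$, where $r$ is the statistical rate for one network and $\Delta_1,\Delta_2$ are the optimization errors of the two steps. We improve it to $r+\sqrt{r\Delta_1}+\Delta_2$, for all $d$ at once and without a lower isometry assumption. More generally, we find the worst-case excess risk of the procedure, up to constants, for every list of errors of the individual runs. We also find the minimax rate for deep sparse ReLU networks, including its logarithmic factors, and show that $Star_d$ attains it for every $d$.

## 1 Introduction

Empirical risk minimization over a non-convex class, such as a class of neural networks, can converge slowly. Audibert's star algorithm [Aud07] repairs this with a second minimization, over the segments that join an empirical minimizer to the rest of the class. Zinchenko and Lishudi [ZL22] turned it into an ensembling method: train $d$ networks, freeze them, and train a further network together with $d+1$ convex weights.

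Consider networks of depth $L$ and widths $p_l$, with $s$ nonzero parameters, and put $V=\prod_l(p_l+1)$. The main theorem of [ZL22] bounds the excess risk, up to noise-dependent factors, by

$$\frac{d\,s\log(VLnd)+\log(1/\delta)}{n}+\Delta_1+\Delta_2. \tag{1}$$

This bound gets worse with each added network and charges the error of the worst run in full. It also assumes a lower isometry condition, which fails for continuous inputs (see Section 3).

Our *main results* are the following.

- The factor $d$ and the isometry condition are removed, and $\Delta_1$ is replaced by its geometric mean with the statistical rate (Theorem 3.1).
- We give a bound in terms of the errors of all $d$ runs, with a matching lower bound for every list of errors (Theorems 3.2 and 3.3).
- The minimax excess risk of deep sparse networks has order $\min\{1,[sL\log(s/L)+s\log(np_0)+\log(1/\delta)]/n\}$, and $Star_d$ attains it for every $d$ (Theorem 3.4).
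- The upper bound extends to smooth strongly convex losses, including cross-entropy with bounded logits (Theorem 3.5).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Related work

### 2.1 Ensemble strategies

*Sampling from an ensemble.* Replacing a convex combination by an average of randomly drawn members is Maurey's method [Pis81]. It gives margin bounds that do not depend on the ensemble size [SFBL98, KP05]. We combine it with Richardson extrapolation, which for squared loss cancels the sampling error exactly.

*Aggregation.* The closest precedent for a bound free of $d$ is due to Lecué and Mendelson [LM09]. They select the almost-minimizers of a finite dictionary on half of the sample, and minimize over their convex hull on the other half. $Q$-aggregation [LR14] reaches the optimal rate by changing the objective. In $Star_d$ there is no sample splitting or penalty, and the ensemble is whatever the optimizer returns.

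### 2.2 Star algorithm

Liang, Rakhlin and Sridharan [LRS15] analysed the case $d=1$ through a geometric inequality and offset Rademacher complexity, and [ZL22] follows their route. For bounded problems, Vijaykumar [Vij21] and Kanade, Rebeschini and Vaškevičius [KRV22] proved exponential tails without lower isometry, also for other losses. So removing that condition alone is not new in the bounded case. Applied to $Star_d$, however, these arguments charge the entropy of the whole range of the estimator, which brings in the factor $d$.

### 2.3 Sparse networks

Schmidt-Hieber [SH20] proved the entropy bound behind (1). Ou and Bölcskei [OB24] obtained upper and lower entropy bounds, and they and Nagler [Nag26] derived rates without logarithms over smoothness classes. Our minimax problem concerns the network class itself. For a fixed architecture, the upper and lower risk bounds of Deng, Shen and Xiong [DSX26] differ by a factor $\log n$. We show that this factor is necessary in the worst case over input distributions.

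Our construction adapts bit extraction [BHLM19], the Cantor-type encoding of [SS95], and the exchange of weight size for depth used in [OB24].

## 3 Theoretical results

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d., and let $\widehat{\mathbb E}$ be the empirical mean. Write

$$R(u)=\mathbb E(u(X)-Y)^2,\quad \widehat R(u)=\widehat{\mathbb E}(u(X)-Y)^2,\quad \|u\|^2=\mathbb Eu^2,\quad \|u\|_n^2=\widehat{\mathbb E}u^2 .$$

For a class $\mathcal F$ with risk minimizer $f^*$, the excess risk is $\mathcal E(u)=R(u)-R(f^*)$. A *$\Delta$-minimizer* in a set is an element whose empirical risk is within $\Delta$ of the infimum over that set. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\widehat g_i$ be an $\varepsilon_i$-minimizer in $\mathcal F$, with the runs numbered so that

$$\Delta_1=\varepsilon_1\ge\varepsilon_2\ge\dots\ge\varepsilon_d\ge0 .$$

A *$Star_d$ estimator* $\widehat f$ is a $\Delta_2$-minimizer in

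$$Star_d=\Big\{\lambda f+\sum_{i=1}^d\lambda_i\widehat g_i:\ f\in\mathcal F,\ \lambda,\lambda_i\ge0,\ \lambda+\sum_i\lambda_i=1\Big\}.$$

We assume that $|f|\le B$ for all $f\in\mathcal F$ and that $\mathbb E[Y^2\mid X]\le B^2$. The response is *light-tailed* if $\mathbb E[|Y|^q\mid X]\le q!\,B^q/2$ for all integers $q\ge2$. With a suitable $B$, this covers bounded responses and Gaussian noise. Put

$$M=B^2\ \text{ in the light-tailed case},\qquad M=\max\{B^2,Y_1^2,\dots,Y_n^2\}\ \text{ otherwise}.$$

As in [SH20, ZL22], $\mathcal F(L,\mathbf p,s)$ consists of the real-valued networks

$$x\mapsto W_L\sigma_{\mathbf v_L}W_{L-1}\cdots\sigma_{\mathbf v_1}W_0x,\qquad x\in[0,1]^{p_0},$$

with widths $\mathbf p$, all parameters in $[-1,1]$, and at most $s$ of them nonzero. Here $\sigma(t)=\max(t,0)$ and $\sigma_{\mathbf v}(x)=\sigma(x-\mathbf v)$ coordinatewise. Set

$$\Psi=sL\log(2+s/L)+s\log(np_0).$$

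**Theorem 3.1.** *Let $B\ge1$, and run $Star_d$ on the networks of $\mathcal F(L,\mathbf p,s)$ with outputs clipped to $[-B,B]$. Put $r=M(\Psi+\log(1/\delta))/n$. With probability at least $1-\delta$, for all $d$ and all $Star_d$ estimators,*

$$R(\widehat f)-\min_{f\in\mathcal F(L,\mathbf p,s)}R(f)\le C\big(r+\sqrt{r\Delta_1}\big)+2\Delta_2 .$$

*For a light-tailed response and deterministic $\Delta_1,\Delta_2$, the bound holds in expectation with $r=B^2\Psi/n$. In both statements $\Psi$ may be replaced by $s\log(VLn)$.*

If $B\ge V(L+1)$, clipping does nothing and the estimator is exactly that of [ZL22], whose expectation bound contains the same envelope. Clipping lets $B$ be the scale of $Y$ instead.

The deviation bound of [ZL22] avoids the envelope by assuming a lower isometry bound, $\|h\|_n^2\ge(1-\eta)\|h\|^2$, on a class that contains $\mathcal F(L,\mathbf p,s)$. Suppose that $s\ge L+2$ and that the first coordinate of $X$ has no atoms. Then the network $h(x)=\sigma(x_1-\max_iX_{i,1})$ vanishes on the sample, while $\|h\|>0$ almost surely. So that assumption fails for every $n$.

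Theorem 3.1 is a special case of our main theorem. Let $\mathcal N_\infty(\mathcal F,\epsilon)$ be the least size of a sup-norm $\epsilon$-net contained in $\mathcal F$. Fix $H\ge\log\big(3n\,\mathcal N_\infty(\mathcal F,B/n)\big)$ and define

$$r_k=M\,\frac{kH+\log(1/\delta)}{n},\qquad G=\inf_{\mathcal F}\widehat R-\inf_{Star_d}\widehat R\ \ge0 .$$

**Theorem 3.2.** *With probability at least $1-\delta$, simultaneously for all $d$, all runs $\widehat g_i$ and all $Star_d$ estimators,*

$$\mathcal E(\widehat f)\le\Delta_2-\frac G2+C\min_{1\le k\le d}\Big\{r_k+\sqrt{r_k(\varepsilon_d+\Delta_2)}+\sqrt{r_1\varepsilon_k}\Big\}. \tag{2}$$

*The errors $\varepsilon_i$ and $\Delta_2$ may depend on the sample.*

The choice $k=1$ removes $d$. A larger $k$ ignores the errors of the $k-1$ worst runs. For $k=d$ the factor $d$ of (1) returns, but only the error of the *best* run appears.

The next theorem shows that this trade-off is exact.

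**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $C_0\log(3n)\le H\le n/C_0$ and $r=H/n$. Let $1\ge\varepsilon_1\ge\dots\ge\varepsilon_d\ge0$ and $\Delta_2\in[0,1]$. Then there are a class $\mathcal F$ bounded by $1$ with $\log(3n|\mathcal F|)\le H$, a distribution with $|Y|\le1$, and a $Star_d$ estimator with these errors such that, with probability at least $1/2$,*

$$\mathcal E(\widehat f)\ge c(\Delta_2+\Phi),\qquad \Phi=\min_{1\le k\le d}\big\{kr+\sqrt{kr\varepsilon_d}+\sqrt{r\varepsilon_k}\big\}.$$

At a constant confidence level, (2) gives $\mathcal E(\widehat f)\le 2\Delta_2+C\Phi$ for all such problems, so the two bounds match. For networks there is also a lower bound against all estimators.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $L\ge C_0$, $s\ge C_0L$ and $\min_{1\le l\le L}p_l\ge\frac12\sqrt{s/L}$. For every $n$, every $\delta\le1/8$ and every estimator $\widetilde f$, there is a distribution on $[0,1]^{p_0}\times\{-1,1\}$ with regression function in $\mathcal F(L,\mathbf p,s)$ such that, with probability greater than $\delta$,*

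$$\mathcal E(\widetilde f)\ge c\min\Big\{1,\frac{\Psi+\log(1/\delta)}{n}\Big\}.$$

The width condition allows arbitrarily wide sparse networks, as well as dense networks of constant width at least $p_0$. For these architectures and $|Y|\le B=1$, clipped $Star_d$ with $\Delta_1,\Delta_2=O(r)$ is therefore minimax optimal jointly in $L,\mathbf p,s,n,\delta$, whatever $d$ is.

Finally, [ZL22] uses cross-entropy in experiments but analyses only squared loss.

**Theorem 3.5.** *Let $\mathcal F$ take values in the centred ball of radius $B$ of a Euclidean space. Replace the squared loss by an integrable loss $\ell(\cdot,y)$ that, on this ball, is $\Lambda$-Lipschitz with Hessian between $\mu I$ and $\beta I$, where $\mu>0$. Then Theorem 3.2 holds with $M=1$, with no moment condition on $Y$, and with $C$ depending only on $B,\Lambda,\mu,\beta$.*

For softmax cross-entropy with $N$ classes and logits that sum to zero, one may take $\Lambda=\sqrt2$, $\beta=1$ and $\mu=e^{-2B}/N$.

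## 4 Discussion and limitations

*Larger ensembles.* Adding a $\Delta_1$-minimizer can only increase $G$, so the guarantee of Theorem 3.1, which can retain the term $-G/2$, never gets worse. If $\bar g$ is the mean of the runs, the ambiguity decomposition [KV95] gives

$$G\ge\frac1d\sum_i\|\widehat g_i-\bar g\|_n^2-\Delta_1 .$$

Thus disagreement between accurate runs lowers the bound on the test risk.

*Limitations.* Optimization errors are measured from global minima, and we make no claim about the cost of reaching them. Theorem 3.3 uses finite classes and unfavourably chosen runs, so particular networks and optimizers may do better. Theorem 3.4 is a worst case over input distributions and does not cover very shallow networks. For heavy tails $M$ is random, as is the corresponding factor in [ZL22]. The constant for cross-entropy is exponential in $B$.

## A Proofs

Write $\ell_u(x,y)=(u(x)-y)^2$, and let $\mathrm{conv}_m$ be the set of convex combinations of at most $m$ elements of $\mathcal F$. Put

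$$\Gamma=\widehat R(f^*)-\inf_{Star_d}\widehat R\ \ge G,\qquad Z(u)=(\mathbb E-\widehat{\mathbb E})(\ell_u-\ell_{f^*}).$$

The definition of $\widehat f$ gives

$$\mathcal E(\widehat f)\le\Delta_2-\Gamma+Z(\widehat f). \tag{3}$$

### A.1 Upper bounds

The first lemma is a midpoint form of the geometric inequality of [LRS15, ZL22]; midpoints are also used in [KRV22]. We need it for every member of the ensemble.

**Lemma A.1 (Geometric inequality).** *For all $i$,*

$$\|\widehat g_i-f^*\|_n^2\le4\Gamma+2\varepsilon_i,\qquad \|\widehat f-f^*\|_n^2\le12\Gamma+8\varepsilon_d+4\Delta_2 .$$

*Proof.* Let $R_0=\inf_{Star_d}\widehat R$. If $u\in Star_d$, then $(u+\widehat g_i)/2\in Star_d$, so

$$R_0\le\tfrac12\widehat R(u)+\tfrac12\widehat R(\widehat g_i)-\tfrac14\|u-\widehat g_i\|_n^2 .$$

Since $\widehat R(\widehat g_i)\le R_0+\Gamma+\varepsilon_i$, we get

$$\|u-\widehat g_i\|_n^2\le2(\widehat R(u)-R_0)+2\Gamma+2\varepsilon_i .$$

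Taking $u=f^*$ proves the first claim. Taking $u=\widehat f$ and $i=d$, and using $\|a+b\|_n^2\le2\|a\|_n^2+2\|b\|_n^2$, proves the second. ∎

The next lemma reduces an ensemble of any size to short mixtures. Fix the sample, a representation $\widehat f=\lambda f+\sum_i\lambda_i\widehat g_i$, and $k\le d$. Let $\alpha=\sum_{i\ge k}\lambda_i$. Draw independent indices $I_1,I_2,\ldots$ from $\{k,\dots,d\}$ with probabilities $\lambda_i/\alpha$, taking $I_j=k$ if $\alpha=0$. Denote expectation over these indices by $\mathbb E_I$, and set

$$U_m=\lambda f+\sum_{i<k}\lambda_i\widehat g_i+\frac\alpha m\sum_{j=1}^m\widehat g_{I_j}\in\mathrm{conv}_{k+m},\qquad \nu(x)=\mathbb E_I\big|U_1(x)-\widehat f(x)\big|^2 .$$

**Lemma A.2 (Exact extrapolation).** *We have*

$$Z(\widehat f)=2\,\mathbb E_IZ(U_{2k})-\mathbb E_IZ(U_k).$$

*Moreover, $\widehat{\mathbb E}\nu\le4\Gamma+2\varepsilon_k$, and for $m\ge k$,*

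$$\mathbb E_I\|U_m-f^*\|_n^2\le16\Gamma+8\varepsilon_d+4\Delta_2+2\varepsilon_k/k .$$

*Proof.* The variable $U_m(x)$ has mean $\widehat f(x)$ and variance $\nu(x)/m$. Hence $\mathbb E_I\ell_{U_m}=\ell_{\widehat f}+\nu/m$ pointwise, and so $\ell_{\widehat f}=2\mathbb E_I\ell_{U_{2k}}-\mathbb E_I\ell_{U_k}$. This proves the identity.

Also $\nu\le\mathbb E_I|\widehat g_{I_1}-f^*|^2$ and $\mathbb E_I\|U_m-f^*\|_n^2=\|\widehat f-f^*\|_n^2+\widehat{\mathbb E}\nu/m$. Lemma A.1 now gives both bounds. ∎

**Lemma A.3 (Short mixtures).** *With probability at least $1-\delta$, for all $m\ge1$ and $u\in\mathrm{conv}_m$,*

$$\|u-f^*\|^2\le C\big(\|u-f^*\|_n^2+r_m\big),\qquad |Z(u)|\le C\big(\sqrt{r_m}\,\|u-f^*\|_n+r_m\big).$$

*Proof.* The simplex of $m$ weights has a $1/n$-net in the $\ell_1$ norm with at most $(3n)^m$ points. So $\mathrm{conv}_m$ contains a sup-norm $2B/n$-net with at most $e^{mH}$ points. Put $t=mH+\log(6\cdot2^m/\delta)$, so that $Mt/n\le Cr_m$.

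Fix $u$ in this net and let $h=u-f^*$. Apply Lemma A.6 below to $h^2$, using $h^4\le4B^2h^2$. Outside an event of probability $\sqrt2e^{-t}$,

$$\|h\|^2-\|h\|_n^2\le\sqrt{32B^2t(\|h\|^2+\|h\|_n^2)/n},$$

and therefore

$$\|h\|^2\le3\|h\|_n^2+32B^2t/n. \tag{4}$$

The variable $\zeta=\ell_u-\ell_{f^*}$ satisfies $|\zeta|\le2|h|(B+|Y|)$. We treat the two definitions of $M$ separately.

(a) If $M=\max\{B^2,\max_iY_i^2\}$, then $\mathbb E\zeta^2\le16B^2\|h\|^2$ and $\widehat{\mathbb E}\zeta^2\le16M\|h\|_n^2$. Lemma A.6 gives

$$Z(u)^2\le128Mt(\|h\|^2+\|h\|_n^2)/n$$

outside an event of probability $\sqrt2e^{-t}$. Also $\widehat{\mathbb E}|Y|\le\sqrt M$.

(b) In the light-tailed case, $\mathbb E|\zeta|^q\le\frac{q!}2\,16B^2\|h\|^2(8B^2)^{q-2}$ for $q\ge2$. Bernstein's inequality [BLM13, Theorem 2.10] gives

$$|Z(u)|\le\sqrt{32B^2t/n}\,\|h\|+8B^2t/n$$

outside an event of probability $2e^{-t}$. It also gives $\widehat{\mathbb E}|Y|\le4Bt$ outside an event of probability $e^{-t}$.

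Together with (4), these bounds prove the lemma on the net, with failure probability at most $6e^{mH-t}=2^{-m}\delta$. Moving $u$ by $2B/n$ in sup norm changes each norm by at most $2B/n$. It changes $Z(u)$ by at most $(4B/n)(2B+\mathbb E|Y|+\widehat{\mathbb E}|Y|)\le Cr_m$. A union bound over $m$ finishes the proof. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma A.3, which does not depend on $d$ or on the runs. Fix $k\le d$. Both $U_k$ and $U_{2k}$ lie in $\mathrm{conv}_{3k}$, and $r_{3k}\le3r_k$. Lemma A.2 and Jensen's inequality give

$$|Z(\widehat f)|\le C\Big(r_k+\sqrt{r_k(\Gamma+\varepsilon_d+\Delta_2+\varepsilon_k/k)}\Big). \tag{5}$$

Insert this into (3). Then use $r_k/k\le r_1$, the inequality $C\sqrt{r_k\Gamma}\le\Gamma/2+C^2r_k/2$, and $\Gamma\ge G$. ∎

To specialize to networks, we refine the counting argument of [SH20, Lemma 5].

**Lemma A.4.** $\log\mathcal N_\infty(\mathcal F(L,\mathbf p,s),1/n)\le C\Psi$.

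*Proof.* A hidden unit whose incoming weights and shift all vanish outputs zero, so we may set its outgoing weights to zero. Do this layer by layer and permute the units. Then only the first $s$ units of each hidden layer are used. At most $3Ls^2p_0$ parameter positions remain, so there are at most $(4Ls^2p_0)^s$ supports.

Fix a support. For $0\le j\le L$, let $s_j$ be the larger of $1$ and the number of its positions in $(W_j,\mathbf v_{j+1})$, where $\mathbf v_{L+1}=0$. Put $A_0=1$ and $A_j=s_0\cdots s_{j-1}$. By induction, all values in layer $j$ are bounded by $A_j$.

Suppose that the parameters move by at most $\eta$ within $[-1,1]$. The largest change $e_j$ in layer $j$ satisfies $e_{j+1}\le s_j(e_j+\eta A_j)$, so $e_j\le j\eta A_j$. By the AM–GM inequality,

$$A_{L+1}\le\bar A:=\big(1+s/(L+1)\big)^{L+1}.$$

Round the parameters toward zero to multiples of $\eta=1/(n(L+1)\bar A)$. This gives a $1/n$-net of size at most $(4Ls^2p_0)^s(3/\eta)^s$. Since $\log s\le\log L+\log(2+s/L)$, its logarithm is at most $C\Psi$. ∎

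**Proof of Theorem 3.1.** Risk minimizers exist by compactness. Clipping does not increase sup-norm distances, and it does not increase the risk because $|\mathbb E[Y\mid X]|\le B$.

Apply Theorem 3.2 to the clipped class with $k=1$ and $H=C\Psi$, and use $C\sqrt{r\Delta_2}\le\Delta_2+C^2r/4$. Integrating the tail gives the expectation bound. For the last claim, replace Lemma A.4 by [SH20, Lemma 5], which bounds the sup-norm entropy at scale $\epsilon$ by $(s+1)\log(2(L+1)V^2/\epsilon)$. ∎

**Proof of Theorem 3.5.** In this proof, constants depend on $B,\Lambda,\mu,\beta$. By strong convexity, Lemma A.1 and the two inequalities of Lemma A.2 hold with an extra factor $2/\mu$. Lemma A.3 holds by argument (a), since $|\ell_u-\ell_{f^*}|\le\Lambda|u-f^*|$. Hence $|\mathbb E_IZ(U_k)|$ is bounded by the right side of (5).

It remains to replace the extrapolation identity. We use the antithetic telescoping of multilevel Monte Carlo [Gil15]. Let

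$$J(u,u')=\tfrac12\ell_u+\tfrac12\ell_{u'}-\ell_{(u+u')/2},\qquad 0\le J(u,u')\le\tfrac\beta8|u-u'|^2 .$$

If $U_m'$ is an independent copy of $U_m$, then $(U_m+U'_m)/2$ has the law of $U_{2m}$. Since $\mathbb E_I\ell_{U_m}\to\ell_{\widehat f}$ uniformly,

$$Z(\widehat f)-\mathbb E_IZ(U_k)=\sum_{m=k,2k,4k,\dots}\mathbb E_I(\widehat{\mathbb E}-\mathbb E)J(U_m,U'_m). \tag{6}$$

Apply Lemma A.6 to $J(u,u')$ for all pairs from the nets of Lemma A.3. With probability at least $1-\delta$, for all $m$ and all $u,u'\in\mathrm{conv}_{2m}$,

$$|(\widehat{\mathbb E}-\mathbb E)J(u,u')|\le C\sqrt{mr_1}\Big(\big[(\widehat{\mathbb E}+\mathbb E)|u-u'|^4\big]^{1/2}+n^{-2}\Big)+C/n .$$

The difference $U_m-U'_m$ is an average of $m$ bounded i.i.d. centred vectors with second moment $2\nu$. Therefore $\mathbb E_I|U_m-U'_m|^4\le C\nu/m^2$. Since $r_1\ge\log(3n)/n$, the terms of (6) with $m\le n$ sum to at most

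$$C\sqrt{r_1(\widehat{\mathbb E}\nu+\mathbb E\nu)}+Cr_1 .$$

The remaining terms sum to at most $C/n$, because $0\le\mathbb E_IJ(U_m,U_m')\le C/m$.

Finally, Lemmas A.1 and A.3 give $\widehat{\mathbb E}\nu+\mathbb E\nu\le C(\Gamma+\varepsilon_k+r_1)$. So (6) is at most $C\big(r_1+\sqrt{r_1(\Gamma+\varepsilon_k)}\big)$. Conclude as in Theorem 3.2, using $\delta/2$ for each of the two events. ∎

### A.2 Lower bound for the procedure

**Proof of Theorem 3.3.** If $\Delta_2\ge\Phi$, take $Y=0$, the class of constants $\{0,\sqrt{\Delta_2}\}$, all $\widehat g_i=0$, and $\widehat f=\sqrt{\Delta_2}$. It remains to obtain excess risk $c\Phi$. We do so with an *exact* second step.

Let $j$ be the least index with $\varepsilon_j\le j^2r+j\varepsilon_d$; the index $d$ has this property. Put $k=\max(j-1,1)$ and $\rho=kr$. Then

$$\Phi\le4(\rho+\sqrt{\rho\varepsilon_d}),\qquad \varepsilon_k\ge k\varepsilon_d,\qquad \varepsilon_k\ge k^2r\ \text{ if }k\ge2. \tag{7}$$

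In particular $k^2r\le1$, $k\varepsilon_d\le1$ and $\rho\le\sqrt r\le C_0^{-1/2}$.

*The distribution.* Let $Y\equiv1/2$. Let $X$ consist of independent uniform signs $e$ and $u_{il}$, where $i\le k$ and $l\le N=\lceil \exp(H/2)\rceil$. Write

$$Q(u)=R(u)-R(0)=\mathbb Eu^2-\mathbb Eu,$$

and let $\widehat Q$ be its empirical version. Let $\widehat u_i$ be a coordinate among $u_{i1},\dots,u_{iN}$ with the largest empirical mean.

There are absolute constants $c_1,C_1$ such that, for large $C_0$, both of the following hold with probability at least $1/2$.

- **(E1)** $\widehat{\mathbb E}\widehat u_i\ge c_1\sqrt r$ for all $i\le k$, and $|\widehat{\mathbb E}e|\le c_1\sqrt r/10$.
- **(E2)** $|(\widehat{\mathbb E}-\mathbb E)uu'|\le C_1\sqrt\rho\,\|u\|\|u'\|$ whenever $u,u'$ lie in a common subspace spanned by $1$ and $k+2$ coordinates.

For (E1), the standard binomial lower tail bound is $\mathbb P(\widehat{\mathbb E}u_{il}\ge t)\ge c\exp(-Cnt^2)$ for $0\le t\le1/4$. For small $c_1$, the first condition thus fails with probability at most $k\exp(-c\exp(H/4))$. The second follows from Hoeffding's inequality.

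For (E2), take a $1/4$-net of the unit sphere of each subspace. This gives at most $9^{k+3}(kN+1)^{k+2}\le \exp(CkH)$ functions, each sub-Gaussian with an absolute constant. Apply Bernstein's inequality to their squares and take a union bound. The norm of a symmetric form is at most twice the largest absolute value of its quadratic form on such a net.

Outside this event we let all runs be exact, and from now on we work on it. Take $C_0$ so large that $C_1\sqrt\rho\le1/2$. For $u$ as in (E2) with $\mathbb Eu\le0$, we have

$$\widehat Q(u)\ge\tfrac12\|u\|^2-C_1\sqrt\rho\,\|u\|\ge-C_1^2\rho/2. \tag{8}$$

For a scale $a>0$, set

$$\mathcal F_0=\{0\}\cup\{a\sqrt k\,u_{il}\}_{i,l},\qquad w=\frac1k\sum_{i\le k}a\sqrt k\,\widehat u_i .$$

Then $\|w\|=a$ and $\widehat{\mathbb E}w\ge c_1a\sqrt\rho$. Both classes below contain $0$, so $\mathcal E\ge Q$. They are bounded by $1$ and have at most $kN+3\le \exp(H)/(3n)$ elements. The constant $C_2$ is fixed in Case 2.

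*Case 1: $\varepsilon_d\le C_2\rho$.* Take $\mathcal F=\mathcal F_0$ and $a=c_2\sqrt\rho$, where $c_2\le c_1/3$ and $2(c_2^2+C_1c_2)\le1$. By (E2), $|\widehat Q|\le k^2r/2$ on $\mathcal F$, so every element is a $k^2r$-minimizer.

By (7), we may take $\widehat g_i=a\sqrt k\,\widehat u_i$ for $i<k$. Let all other runs return one and the same exact minimizer. Then $w\in Star_d$, so

$$\widehat Q(\widehat f)\le\widehat Q(w)\le\tfrac32a^2-c_1a\sqrt\rho\le-c_1a\sqrt\rho/2 .$$

The function $\widehat f$ is centred and involves at most $k+1$ coordinates. Hence (8) gives $\|\widehat f\|\ge c_1a/(2C_1)$, and $Q(\widehat f)=\|\widehat f\|^2\ge c\rho\ge c\Phi$.

*Case 2: $\varepsilon_d>C_2\rho$.* Put

$$a=\min\{\tfrac13,\tfrac{c_1}{20C_1}\}\sqrt{\varepsilon_d},\qquad \gamma=c_1a\sqrt\rho/10,\qquad \theta=2(\sqrt2-1)a^2-\gamma .$$

Choose $C_2$ so large that $2C_1\sqrt\rho\le a$ and $C_1^2\rho/2<\gamma\le a^2/6$. Then $0\le\theta\le a^2\le1/9$. Let

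$$\mathcal F=\mathcal F_0\cup\{g_0,f_0\},\qquad g_0\equiv-3a^2,\qquad f_0=\sqrt{a^2-\theta^2}\;e+\theta .$$

Take $\widehat g_i=a\sqrt k\,\widehat u_i$ for $i\le k$, and $\widehat g_i=g_0$ for $i>k$.

These runs have the permitted errors. Indeed, $\min_{\mathcal F}\widehat Q\ge-a^2$: for $f_0$ use $Q(f_0)\ge0$ and (E2), and for the other elements use (8). Also $\widehat Q(\widehat g_i)\le ka^2$ for $i\le k$, and $\widehat Q(g_0)\le4a^2$. So the errors are at most $(k+1)a^2\le k\varepsilon_d\le\varepsilon_k$ and $5a^2\le\varepsilon_d$, respectively.

Consider a convex combination $u$ with weight $x$ on $f_0$, total weight $y$ on $\widehat g_1,\dots,\widehat g_k$, and weight $z$ on $g_0$. Orthogonality and the Cauchy–Schwarz inequality give

$$Q(u)\ge a^2(x^2+y^2)-\theta x+3a^2z-6a^2\theta xz\ge a^2(x^2+y^2+2z)-\theta x .$$

Since $y^2+2z\ge(y+z)^2=(1-x)^2$, it follows that

$$Q(u)\ge a^2(\sqrt2x-1)^2+\gamma x\ge\gamma/2. \tag{9}$$

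For the last step, note that $x<1/2$ implies $(\sqrt2x-1)^2>1/12$.

Now let $x_0=1/\sqrt2$ and $w'=x_0f_0+(1-x_0)w\in Star_d$. Direct computation gives $Q(w')=x_0\gamma$ and $\|w'\|\le a$. By (E1) and (E2),

$$\widehat Q(w')\le x_0\gamma+C_1\sqrt\rho\,a^2+x_0\gamma-10(1-x_0)\gamma\le-\gamma,$$

where we used $C_1\sqrt\rho\,a^2\le\gamma/2$.

By (8), every element of $Star_d$ whose free member is not $f_0$ has $\widehat Q>-\gamma$. So the free member of $\widehat f$ is $f_0$, and (9) gives $Q(\widehat f)\ge\gamma/2\ge c\sqrt{\rho\varepsilon_d}\ge c\Phi$. ∎

### A.3 Minimax lower bound

Let $m,T\ge1$, $w=2^q\ge2$ and $K=mw^2$ be integers. Consider the grid of points $x=(\kappa T+t)/(KT)$ with integers $0\le\kappa<K$ and $0\le t<T$.

**Lemma A.5.** *There is an absolute constant $A\ge1$ such that networks with parameters in $[-1,1]$, at most $Am$ hidden layers and at most $Aw$ units per layer compute the following functions on the grid:*

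1. *$\eta\,\mathbf 1\{t=\tau_\kappa\}$, for any $\tau\in\{0,\dots,T-1\}^K$ and $0\le\eta\le(KT)^{-A}$;*
2. *when $T=mq$, $\eta\phi$ for any $\{0,1\}$-valued function $\phi$ and $0\le\eta\le1$.*

*The output is a multiple of a single unit of the last hidden layer.*

*Proof.* We first allow arbitrary parameters. Let $Q_j=\max(1,\|W_j\|_\infty)$ and $Q=\max(1,\max_j\|\mathbf v_j\|_\infty)$, with entrywise norms. Call $Q\prod_jQ_j$ the *cost* of the network.

Divide $W_0$ by $QQ_0$, each later $W_j$ by $Q_j$, and $\mathbf v_j$ by $QQ_0\cdots Q_{j-1}$. All parameters then lie in $[-1,1]$, and by homogeneity the output is divided by the cost.

Every quantity stored below is nonnegative on the grid, so one unit with weight $1$ carries it forward. Absolute values are computed as $|u|=\sigma(u)+\sigma(-u)$. All shifts are at most $KT$ in absolute value.

*Division.* For integers $0\le z<ND$,

$$\lfloor z/D\rfloor=\sum_{i=1}^{N-1}\big[\sigma(z-iD+1)-\sigma(z-iD)\big].$$

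With weights in $[-1,1]$, this takes either $O(1)$ layers of $O(N)$ units or $O(N)$ layers of $O(1)$ units. The remainder takes one more layer, with a weight $D$.

Starting from $z=KTx$, three divisions give $t$ and the digits of $\kappa=(\kappa_1w+\kappa_2)w+\kappa_3$, where $\kappa_1<m$ and $\kappa_2,\kappa_3<w$. This takes $O(m)$ layers of $O(w)$ units and has cost $(KT)^{O(1)}$.

*Lookup.* For any table with entries $\theta_{ijl}\in[0,1]$,

$$\theta_{\kappa_1\kappa_2\kappa_3}=\sum_{i<m}\sum_{l<w}\sigma\Big(\sum_{j<w}\theta_{ijl}\,\sigma(1-|\kappa_2-j|)-|\kappa_1-i|-|\kappa_3-l|\Big).$$

Treating one $i$ at a time takes $O(m)$ layers of $O(w)$ units, with weights in $[-1,1]$.

*Part 1.* Look up $\theta_\kappa=\tau_\kappa/T$ and output $\sigma(1-|t-T\theta_\kappa|)$. The cost is $(KT)^{O(1)}$. Rescale, and decrease the output weight as needed.

*Part 2.* A fourth division gives $t=t_1q+t_2$ with $t_1<m$ and $t_2<q$. For each $\kappa$, write the $mq$ values of $\phi$ as the binary digits of integers $D_0,\dots,D_{m-1}<w$. Look up

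$$y_0=\sum_{j<m}2D_j(2w)^{-j-1}\in[0,1).$$

The numbers $y_{j+1}=2wy_j-2D_j$ stay in $[0,1)$. Therefore

$$D_j=\sum_{i=1}^{w-1}\big[\sigma(2wy_j-2i+1)-\sigma(2wy_j-2i)\big],\qquad D_{t_1}=\sum_{j<m}\sigma\big(D_j-w|t_1-j|\big).$$

Each $j$ takes $O(1)$ layers of $O(w)$ units, with weights at most $2w$. A second lookup, at the index $(0,D_{t_1},t_2)$, returns bit $t_2$ of $D_{t_1}$, which is $\phi(x)$.

Since $KT=m^2w^2q\le w^{2m+3}$, the cost is $w^{O(m)}$. After rescaling, copy the result into $w$ units and append $O(m)$ layers of width $w$ with all weights equal to $1$. Each such layer multiplies the value by $w$, so together they more than compensate for the cost. An output weight in $[0,1]$ then gives $\eta\phi$. ∎

**Proof of Theorem 3.4.** Put $W=\lfloor\frac12\sqrt{s/L}\rfloor$. A network with one input and $L$ hidden layers of width $W$ has at most $4LW^2\le s$ parameters.

Let $m=\lfloor L/A\rfloor$, and let $w$ be the largest power of two not exceeding $W/A$. For large $C_0$, the networks of Lemma A.5, padded to depth $L$, belong to $\mathcal F(L,\mathbf p,s)$. Moreover,

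$$12\le K\le s/4,\qquad K\ge cs,\qquad Kmq\ge c\,sL\log(2+s/L).$$

*Reduction to testing.* Let $Y\in\{-1,1\}$ have conditional mean $f(X)\in[0,1/2]$, where $f$ is a network. Then $\mathcal E(\widetilde f)=\|\widetilde f-f\|^2$. For two such functions $f,f'$ and the same law of $X$, the Kullback–Leibler divergence between the laws of the sample is at most $\frac43n\|f-f'\|^2$.

Suppose that we have such networks $f_\tau$, indexed by words of length $N\ge12$ over $S\ge2$ letters, with

$$\|f_\tau-f_{\tau'}\|^2=\frac bN\,\#\{i:\tau_i\ne\tau'_i\},\qquad b\le\frac{N\log S}{32n}. \tag{10}$$

A Hamming ball of radius $N/8$ has at most $e^{0.38N}S^{N/8}\le S^{3N/4}$ words. So there are at least $S^{N/4}$ words at mutual distance at least $N/8$. By Fano's inequality [Tsy09], every test between them errs, for some word, with probability at least

$$1-\frac{\frac43nb+\log2}{\frac14N\log S}\ge\frac12 .$$

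Applying this to the nearest-neighbour test, we find a word for which $\mathcal E(\widetilde f)\ge b/32$ with probability at least $1/2$. We use (10) three times.

*Depth.* Let $X_1$ be uniform on the grid with $T=mq$, and use part 2 of Lemma A.5. Then (10) holds with $N=Kmq$, $S=2$ and $b=\eta^2=\min\{1/4,N\log2/(32n)\}$. This gives the lower bound $c\min\{1,sL\log(2+s/L)/n\}$.

*Sample size.* Suppose that $n\ge K^{4A+4}$, and put $T=\lfloor n^{1/(4A+4)}\rfloor\ge K$. Let $X_1$ be uniform on the grid, and use part 1 of Lemma A.5 with $\eta^2=KT\log T/(64n)$. This value is allowed because $n\ge(KT)^{2A+2}$. Then (10) holds with $N=K$, $S=T$ and $b=2\eta^2/T$. This gives the lower bound $cs\log n/n$.

*Input dimension.* Suppose that $p_0\ge s^2$. Form $K$ blocks of $T=\lfloor p_0/K\rfloor\ge\sqrt{p_0}$ input coordinates. To draw $X$, choose a block uniformly, fill it with independent fair bits, and set all other coordinates to zero.

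The function $f_\tau(x)=\eta\sum_\kappa x_{\kappa,\tau_\kappa}$ is a network with at most $K+L\le s$ nonzero parameters, and $f_\tau(X)\in\{0,\eta\}$. Take $\eta^2=\min\{1/4,K\log T/(16n)\}$. Then (10) holds with $N=K$, $S=T$ and $b=\eta^2/2$. This gives the lower bound $c\min\{1,s\log p_0/n\}$.

If the condition on $n$ or on $p_0$ fails, the corresponding term of $\Psi$ is at most $Cs\log s\le CsL\log(2+s/L)$. It is then covered by the depth bound.

*Confidence.* Compare the constant networks $0$ and $\eta$, where $\eta^2=\min\{1/4,\log(1/\delta)/(8n)\}$. The divergence is at most $\frac16\log(1/\delta)$. By the Bretagnolle–Huber inequality [Tsy09], one of the two error probabilities of any test is at least $\frac14\delta^{1/6}>\delta$. So for one of the two distributions, $\mathcal E(\widetilde f)\ge\eta^2/4$ with probability greater than $\delta$.

The largest of these bounds proves the theorem. ∎

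### A.4 An auxiliary inequality

The following is a standard consequence of symmetrization; compare [Pan03].

**Lemma A.6.** *For i.i.d. square-integrable $\zeta_1,\dots,\zeta_n$ and $t>0$, with probability at least $1-\sqrt2e^{-t}$,*

$$\big((\widehat{\mathbb E}-\mathbb E)\zeta\big)^2\le8t\,(\widehat{\mathbb E}\zeta^2+\mathbb E\zeta^2)/n .$$

*Proof.* Let $D_i=\zeta_i-\zeta_i'$, where the $\zeta_i'$ are independent copies, and use the convention $0/0=0$. Given all $|D_i|$, the ratio $S=\sum_iD_i/(\sum_iD_i^2)^{1/2}$ is a normalized Rademacher sum. Hence $\mathbb Ee^{S^2/4}\le\sqrt2$.

The function $(a,b)\mapsto e^{a^2/(4b)}$ is convex, and it is nonincreasing in $b$. Averaged over the copies, $\sum_iD_i$ becomes $n(\widehat{\mathbb E}-\mathbb E)\zeta$, and $\sum_iD_i^2$ becomes at most $2n(\widehat{\mathbb E}\zeta^2+\mathbb E\zeta^2)$. Jensen's inequality gives

$$\mathbb E\exp\frac{n\big((\widehat{\mathbb E}-\mathbb E)\zeta\big)^2}{8(\widehat{\mathbb E}\zeta^2+\mathbb E\zeta^2)}\le\sqrt2 .$$

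Markov's inequality completes the proof. ∎
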